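\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{\bf Orbital and Reachability Classifications\\ of Linear Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We compare time-invariant linear systems with unconstrained controls by homeomorphisms that may change time along each trajectory, or that only preserve reachability within open sets. If such a homeomorphism exists near one equilibrium, then the two systems are globally topologically equivalent after a constant rescaling of time. The controllability indices, the numbers of stable and unstable uncontrollable modes, and the similarity class of the central uncontrollable block up to a positive factor form a complete set of invariants. Near regular points, we give a complete but coarser classification under reachability equivalence. No differentiability of the homeomorphisms is assumed.
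\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

We classify the linear controlled systems
\begin{equation}\label{s1}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
under transformations that need not preserve time. The matrices $A$ and $B$ are real and constant, and we write $(A,B)$ for the system. A \emph{trajectory} is a solution $x(\cdot)$ on an interval $[0,T]$, $T\ge0$, with an $L^1$ control. A \emph{process} is a solution pair $(x(\cdot),u(\cdot))$ with $u$ continuous.

In the qualitative theory of ordinary differential equations (ODEs), two equations are identified when a homeomorphism matches their oriented orbits, whatever the speed along them. To do the same in the presence of controls, take a second system
\begin{equation}\label{s2}
\dot y(t)=A'y(t)+B'v(t),\qquad y(t)\in\R^n,\quad v(t)\in\R^m.
\end{equation}
Objects attached to the second system always carry a prime.

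\begin{definition}\label{d:orb}
1) A homeomorphism $F:O\to O'$ between open subsets of $\R^n\times\R^m$ is an \emph{orbital equivalence} if for every process $\gamma:[0,T]\to O$ of \eqref{s1} there is an increasing homeomorphism $\sigma:[0,T']\to[0,T]$ such that $F\circ\gamma\circ\sigma$ is a process of \eqref{s2}, and $F^{-1}$ has the corresponding property.

2) The systems are \emph{topologically equivalent} if there is such an $F$ with $O=O'=\R^n\times\R^m$ for which $\sigma$ can always be taken to be the identity.
\end{definition}

The next notion mentions neither time nor the value of the control. For an open set $N$ of states, write $x\to_N\tilde x$ if some trajectory contained in $N$ goes from $x$ to $\tilde x$.

\begin{definition}\label{d:reach}
A continuous map $H$ from an open set $U$ of states of one system to the states of another is \emph{monotone} if
\[
x\to_N\tilde x\quad\Longrightarrow\quad H(x)\to_{N'}H(\tilde x)
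\]
for all open sets $N\subset U$ and $N'\supset H(N)$. A homeomorphism $H:U\to U'$ between nonempty open sets is a \emph{reachability equivalence} if $H$ and $H^{-1}$ are monotone.
\end{definition}

\begin{remark}
A continuous map that sends trajectories to trajectories, up to increasing changes of time, is monotone. Compositions of monotone maps are monotone. We shall also apply Definition \ref{d:reach} to ODEs and to affine systems $\dot x=Ax+c+Bu$.
\end{remark}

\begin{remark}
The relation $\to_{\R^n}$ alone would not distinguish any two controllable systems on $\R^n$. This is why $N$ ranges over all open sets.
\end{remark}

Brunovsk\'y \cite{Br} classified controllable systems under linear feedback. The topological classification is due to Willems \cite{Wi}, who uses homeomorphisms of the state space (see the account in \cite[Section 4]{BP}), and, in the sense of Definition \ref{d:orb}, to Li \cite[Theorem 5.1]{Li}; see also \cite{LZ}. It says that two systems are topologically equivalent exactly when they have the same controllability indices, the same numbers of stable and of unstable uncontrollable modes, and similar central uncontrollable blocks. Topological linearization of nonlinear systems was studied by \v Celikovsk\'y \cite{Ce} and, locally, by Baratchart and Pomet \cite{BP}. These works concern transformations that preserve time.

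Changes of time are classical in two neighbouring settings. For linear ODEs, the global classification under orbit equivalence is the theorem of Kuiper \cite{Ku} and Ladis \cite{La}; a complete modern proof is given by Berger and Wynne \cite{BW}. For controlled systems, smooth changes of time and of coordinates are used in orbital feedback linearization \cite{SF,Re}. Our concern is with systems that have controls and transformations that are only continuous.

The following fact, proved in Appendix A, lets us work with Definition \ref{d:reach} throughout.

\begin{proposition}\label{p:ext}
An orbital equivalence between \eqref{s1} and \eqref{s2} is a reachability equivalence between the extended systems
\begin{equation}\label{ext}
\dot x=Ax+Bu,\ \ \dot u=w\qquad\text{and}\qquad \dot y=A'y+B'v,\ \ \dot v=w',
\end{equation}
whose states are $(x,u)$ and $(y,v)$.
\end{proposition}

Our main result, Theorem \ref{t:main}, weakens the hypothesis of \cite[Theorem 5.1]{Li} in three ways. Time need not be preserved, only reachability has to be matched, and the homeomorphism has to be defined only near one equilibrium. All the invariants survive, except that the central block is now determined up to a positive factor. Theorem \ref{t:reg} gives the classification under reachability equivalence near regular points, and shows that the equilibrium cannot be dispensed with.

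The proof in \cite{Li} separates the controllable part from the ODE part and then compares successive time derivatives along chains of integrators. Neither step is available here: a local equivalence can mix the two parts, and it need not preserve the controllability flag (Example \ref{e:mix}). Instead, we show by an argument with measures that near regular points the map induced modulo $\im B$ acts linearly on directions of motion. This recovers all but the last steps of the flag. The remaining ambiguity in the indices is removed by the geometry near an equilibrium, in one case through a winding number.

The statement about the flag (Proposition \ref{p:clock}) is a relative of B\"acklund's theorem on contact transformations of jet spaces; see \cite{NW} for the smooth theory and \cite{Xie,KMX} for invariant foliations of quasiconformal and Sobolev maps. We have no such regularity at our disposal. The model systems of Section \ref{sec:reg} are the extended Goursat normal forms (see \cite{Mu}). The sign argument in Section \ref{sec:clock} is the one behind the rigid curves of Bryant and Hsu \cite{BH}, and the mean rate of a time change in Section \ref{sec:main} is obtained in the manner of Schwartzman's asymptotic cycles \cite{Sc}.

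Section \ref{sec:pre} collects the tools. Section \ref{sec:reg} treats regular points, and Section \ref{sec:main} treats equilibria and the global problem. Section \ref{sec:clock} proves Proposition \ref{p:clock}, and Appendix A proves Proposition \ref{p:ext}.

\section{Some preliminaries}\label{sec:pre}

\subsection{The canonical form}

Put
\[
V_0=0,\qquad V_j=\im(B,AB,\dots,A^{j-1}B),\qquad V_\infty=V_n,\qquad k=\dim V_\infty .
\]

\begin{theorem}[see \cite{Br} and {\cite[Theorem 2.1]{Li}}]
An invertible linear transformation of the form $(x,u)\mapsto(T_1x,T_2x+T_3u)$ brings \eqref{s1} to the canonical form
\begin{equation}\label{can}
\dot\xi_{i,l}=\xi_{i,l+1}\quad(0\le l<p_i-1),\qquad \dot\xi_{i,p_i-1}=u_i,\qquad \dot z=Mz .
\end{equation}
Here $1\le i\le\rank B$, the integers $p_1\ge p_2\ge\cdots\ge1$ have sum $k$, and $z\in Z=\R^{n-k}$.
\end{theorem}

Such a transformation is an equivalence in each of our senses, so we may assume that $x=(\xi,z)$ obeys \eqref{can}. We call $(\xi_{i,0},\dots,\xi_{i,p_i-1})$ the $i$-th \emph{chain}. The space $V_j$ is spanned by the last $j$ coordinate directions of every chain. Thus $\dim V_j=\sum_i\min(j,p_i)$. These dimensions increase strictly until they reach $k$, and they determine the list $p=(p_i)$ of \emph{controllability indices}.

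The matrix $M$ represents the map induced by $A$ on $\R^n/V_\infty$. The phrase ``$M=0$'' includes the case $k=n$. Write $Z=Z_-\oplus Z_+\oplus Z_0$ according to the sign of the real parts of the eigenvalues of $M$, and put $n_\pm=\dim Z_\pm$ and $M_0=M|_{Z_0}$.

For $j\ge1$ let $E_j=\{x:Ax\in V_j\}$. Feedback does not change these spaces. From $V_{j+1}=V_1+AV_j$ and \eqref{can} we get
\begin{equation}\label{E}
E_j=E_1+V_{j-1}=\{(\xi,z):\ Mz=0,\ \ \xi_{i,l}=0\text{ for }1\le l\le p_i-j\}.
\end{equation}
The points of $E_1$ are the \emph{equilibria}, that is, the states with $Ax+Bu=0$ for some $u$. Translation by an equilibrium sends trajectories to trajectories.

\subsection{Steering}

\begin{lemma}\label{l:steer}
Consider an affine system $\dot x=Ax+c+Bu$, a time $T>0$ and an open set $N$.
\begin{enumerate}
\item[1)] There is a linear map $b\mapsto u_b$ from $V_\infty$ to the step functions on $[0,T]$ such that adding $u_b$ to the control, with $x(0)$ fixed, changes $x(T)$ by $b$.
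\item[2)] If $x\to_N\tilde x$, then a step control realizes this relation.
\item[3)] If the segment $[x,\tilde x]$ lies in $N$ and $\tilde x-x\in V_1$, then $\tilde x$ is a limit of points $x_\nu$ with $x\to_Nx_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Kalman's criterion, $u\mapsto\int_0^Te^{(T-t)A}Bu(t)\,dt$ maps $L^1$ onto $V_\infty$. The step functions are dense, so they have the same image, and 1) follows. For 2), approximate the control by step functions and remove the small terminal error by 1). For 3), write $\tilde x-x=Bu$, apply the control $u/\varepsilon$ on $[0,\varepsilon]$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Invariance of domain}

Let $H:U\to U'$ be a homeomorphism between open subsets of $\R^n$, and let $V,V'$ be linear subspaces. We say that $H$ \emph{respects} $(V,V')$ on an open set $U_0\subset U$ if $H(\tilde x)-H(x)\in V'$ for every segment $[x,\tilde x]\subset U_0$ with $\tilde x-x\in V$. This is a local property. If $U_0$ is not named, it is $U$.

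\begin{lemma}\label{l:resp}
1) If $H$ respects $(V,V')$ on $U_0\neq\emptyset$, then $\dim V\le\dim V'$. In case of equality, $H^{-1}$ respects $(V',V)$ on $H(U_0)$.

2) Let $\dim V=\dim V'$, and let $S,S'$ be proper subspaces of $\R^n$. If $H$ respects $(V,V')$ outside $S\cup H^{-1}(S')$, then it does so on $U$.
\end{lemma}

\begin{proof}
1) A small ball of $x+V$ around $x\in U_0$ is mapped injectively into $H(x)+V'$. By Brouwer's invariance of domain, $\dim V\le\dim V'$, and in case of equality the image is relatively open. Then $H^{-1}$ modulo $V$ is locally constant along $V'$.

2) If $H$ respects $(V,V')$ on $U_0\setminus S$, then it does so on $U_0$. Indeed, by continuity the defining condition holds for segments that meet $S$ in at most one point, and every segment is a limit of translates of this kind. Apply this with $U_0=U\setminus H^{-1}(S')$. By 1), $H^{-1}$ respects $(V',V)$ on $U'\setminus S'$, hence on $U'$. Now use 1) again.
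\end{proof}

\subsection{Derivatives with a prescribed direction}

\begin{lemma}\label{l:meas}
Let $Y$ be a smooth vector field without zeros on an open set $\Omega\subset\R^d$. Let $\phi:\Omega\to\R^l$ and $f:\Omega\to\R^l\setminus\{0\}$ be continuous. The following are equivalent.
\begin{enumerate}
\item[a)] For every linear form $\lambda$, the function $\lambda\circ\phi$ is nondecreasing along the integral curves of $Y$ that lie in $\{\lambda\circ f>0\}$.
\item[b)] $Y\phi=f\mu$ in the sense of distributions, for a nonnegative Radon measure $\mu$.
\end{enumerate}
If these hold and $\phi$ is injective, then $\mu$ has full support. If in addition $\Omega$ is an interval and $Y=d/dt$, then an increasing change of parameter makes $\phi$ a $C^1$ curve with velocity $f$.
\end{lemma}

\begin{proof}
A continuous function $g$ is nondecreasing along $Y$ if and only if the distribution $Yg$ is nonnegative, as one sees by mollifying in a flow box. So b) implies a).

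Assume a). Near any point there is a basis of forms $\lambda$ with $\lambda\circ f>0$. Hence $Y\phi$ is a vector measure, say $\nu\mu_0$ with $\mu_0\ge0$ and $|\nu|=1$. For $\mu_0$-almost every $x$, each rational $\lambda$ with $\lambda(f(x))>0$ satisfies $\lambda(\nu(x))\ge0$. This forces $\nu(x)=f(x)/|f(x)|$, which gives b).

On an open set where $\mu$ vanishes, $\phi$ is constant along $Y$, so it is not injective. On an interval, $\mu$ has no atoms because $\phi$ is continuous. The distribution function of $\mu$ is then the required parameter.
\end{proof}

\section{Classification near regular points}\label{sec:reg}

We begin with the local problem at generic states. Suppose that $E_1\ne\R^n$, and let $S$ be the largest of the spaces $E_1\subset E_2\subset\cdots$ that differs from $\R^n$. The points outside $S$ are called \emph{regular}. If $M\ne0$, then $S=\{Mz=0\}$. If $M=0$, then $p_1\ge2$ and $S=E_{p_1-1}$. Define an unordered list of positive integers by
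\[
q(A,B)=\begin{cases}(p_1,p_2,\dots)&\text{if }M\neq0,\\ (p_1-1,p_2,\dots)&\text{if }M=0.\end{cases}
\]

\begin{theorem}\label{t:reg}
Let $x$ and $y$ be regular points of \eqref{s1} and \eqref{s2}. A reachability equivalence defined near $x$ and taking $x$ to $y$ exists if and only if $q(A,B)=q(A',B')$. It can then be chosen to be a $C^\infty$ diffeomorphism.
\end{theorem}

The local model is the \emph{clock system} of type $q=(q_i)$, namely the affine system
\begin{equation}\label{clock}
\dot\tau=1,\qquad \dot\zeta_{i,l}=\zeta_{i,l+1}\quad(0\le l<q_i-1),\qquad\dot\zeta_{i,q_i-1}=u_i,\qquad\dot\eta=0 ,
\end{equation}
where $\tau$ is a scalar and $\eta$ is a vector. It has no equilibria. We denote its spaces $V_j$ by $W_j$ and put $|q|=\sum q_i=\dim W_\infty$.

\begin{proposition}\label{p:first}
Let $H:U\to U'$ be a reachability equivalence between two linear systems, or between two clock systems. Then $H$ and $H^{-1}$ send equilibria to equilibria, $\dim V_1=\dim V_1'$, and $H$ respects $(V_1,V_1')$.
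\end{proposition}

\begin{proof}
Write the systems as $\dot x=f(x)+Bu$ and $\dot y=f'(y)+B'v$. We claim that $x$ is an equilibrium if and only if every open neighbourhood $N$ of $x$ contains an open neighbourhood $N_0$ such that $x\to_{N_0}\tilde x$ implies $\tilde x\to_Nx$.

If $x$ is an equilibrium, translate it to $0$. Then $\tilde x$ is a small vector of $V_\infty$, and Lemma \ref{l:steer} steers it back to $0$ along a uniformly small trajectory. If $x$ is not an equilibrium, choose a linear form $\lambda$ that vanishes on $V_1$ and has $\lambda(f(x))>0$. It increases strictly along all trajectories near $x$, so a return is impossible. The claim follows, and with it the first assertion.

Let $y\in U'$ not be an equilibrium, and choose such a form $\lambda$ for the second system at $y$. On a ball $N'\subset U'$ around $y$ we have $\dist(f',V_1')\le C\lambda(f')$ with a constant $C$. By integration,
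\begin{equation}\label{cone}
y_1\to_{N'}y_2\quad\Longrightarrow\quad\dist(y_2-y_1,V_1')\le C\lambda(y_2-y_1).
\end{equation}
If all states are equilibria, \eqref{cone} holds everywhere with $\lambda=0$. Take a segment $[x_1,x_2]\subset H^{-1}(N')$ parallel to $V_1$. By Lemma \ref{l:steer}, 3) and continuity, the inequality in \eqref{cone} holds for $H(x_1)$ and $H(x_2)$ in both orders. Adding the two inequalities gives $H(x_2)-H(x_1)\in V_1'$.

Thus $H$ respects $(V_1,V_1')$ either everywhere or outside the proper subspace $E_1$. The same applies to $H^{-1}$, and Lemma \ref{l:resp} finishes the proof.
\end{proof}

\begin{lemma}\label{l:nf}
A neighbourhood of a regular point of \eqref{s1} is reachability equivalent, by a $C^\infty$ diffeomorphism, to an open set of the clock system of type $q(A,B)$ on $\R^n$. We have
\begin{equation}\label{dimW}
\dim W_j=\begin{cases}\dim V_j&\text{if }M\ne0,\\ \min(\dim V_j,\,k-1)&\text{if }M=0,\end{cases}
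\end{equation}
and the diffeomorphism respects $(V_j,W_j)$ whenever $\dim V_j=\dim W_j$.
\end{lemma}

\begin{proof}
Formula \eqref{dimW} follows from $\dim W_j=\sum\min(j,q_i)$. If $M\ne0$, keep $\zeta=\xi$ and let $(\tau,\eta)$ be flow box coordinates for $\dot z=Mz$.

Let $M=0$. By \eqref{E}, after permuting the longest chains and changing a sign, we may assume that $\rho=\xi_{1,1}$ is positive at the given point. Let $Y$ be the vector field $Ax/\rho$, and set
\[
\tau=\xi_{1,0},\quad \eta=z,\quad\zeta_{1,l}=Y^l\rho\ \ (l\le p_1-2),\quad\zeta_{i,l}=Y^l\xi_{i,0}\ \ (i\ge2,\ l\le p_i-1).
\]
By induction on $l$,
\begin{align*}
\zeta_{1,l}&=\rho^{-l}\xi_{1,l+1}+\text{a function of }\xi_{1,1},\dots,\xi_{1,l},\\
\zeta_{i,l}&=\rho^{-l}\xi_{i,l}+\text{a function of }\xi_{1,1},\dots,\xi_{1,l},\ \xi_{i,1},\dots,\xi_{i,l-1}\qquad(i\ge2).
\end{align*}
This triangular change of variables is a local diffeomorphism. The equality $\dim V_j=\dim W_j$ means $j<p_1$. For such $j$, the formulas and $p_i\le p_1$ show that $\tau$, $\eta$ and the $\zeta_{i,l}$ with $l<q_i-j$ are constant along $V_j$. So $(V_j,W_j)$ is respected. In particular the differential maps $V_1$ onto $W_1$, and hence maps $Y+V_1$ onto the set of velocities of \eqref{clock}. The trajectories therefore correspond under the change of time $d\tau=\rho\,dt$.
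\end{proof}

The essential step is the next proposition, whose proof is postponed to Section \ref{sec:clock}.

\begin{proposition}\label{p:clock}
Let $H$ be a reachability equivalence between clock systems of types $q$ and $q'$. Then $\dim W_j=\dim W_j'$ for all $j$, so that $q=q'$ up to order. Moreover, $H$ respects $(W_j,W_j')$ whenever $\dim W_j\le|q|-2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:reg}]
\emph{Necessity} follows from Lemma \ref{l:nf} and Proposition \ref{p:clock}.

\emph{Sufficiency.} By Lemma \ref{l:nf} we may regard $x$ and $y$ as two points of one clock system. Write its middle equations as $\dot\zeta=C\zeta+Du$. The diffeomorphisms $(\tau,\zeta,\eta)\mapsto(\tau+\tau_0,\zeta+e^{\tau C}\zeta_0,\eta+\eta_0)$ preserve its trajectories, and one of them takes $x$ to $y$.
\end{proof}

\section{Classification near equilibria and global classification}\label{sec:main}

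We now come to the main theorem.

\begin{theorem}\label{t:main}
For systems \eqref{s1} and \eqref{s2}, the following are equivalent.
\begin{enumerate}
\item[i)] There is a reachability equivalence $H:U\to U'$ such that $U$ contains an equilibrium.
\item[ii)] There is an orbital equivalence $F:O\to O'$ such that $O$ contains a point $(x,u)$ with $Ax+Bu=0$.
\item[iii)] For some $\alpha>0$, the systems $(A,B)$ and $(\alpha A',\alpha B')$ are topologically equivalent.
\item[iv)] $p=p'$, $(n_-,n_+)=(n_-',n_+')$, and $M_0$ is similar to $\alpha M_0'$ for some $\alpha>0$.
\end{enumerate}
When they hold, one can take $U=U'=\R^n$ and $O=O'=\R^n\times\R^m$.
\end{theorem}

The implication from i) to iv) occupies three propositions. Assume i). By Proposition \ref{p:first} and two translations, we may assume that $H(0)=0$. Both systems are in canonical form. Write $\pi(\xi,z)=z$, and define near the origins
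\[
h(z)=\pi'H(0,z),\qquad h'(z')=\pi H^{-1}(0,z').
\]
These are monotone maps between the ODEs $\dot z=Mz$ and $\dot z'=M'z'$. They need not be inverse to each other. Below, ``small'' means lying in a suitable neighbourhood of the origin. Every statement has a counterpart with the two systems exchanged.

\begin{lemma}\label{l:tr}
Let $K\subset Z$ and $K'\subset Z'$ be subspaces invariant under $M$ and $M'$. If $h$ maps the small vectors of $K$ into $K'$, then $H$ maps the small vectors of $V_\infty\oplus K$ into $V_\infty'\oplus K'$. In particular, $k+\dim K\le k'+\dim K'$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:steer}, a small point $(\xi,z)$ with $z\in K$ can be steered within $U$ to $(0,e^Mz)$. So $\pi'H(\xi,z)$ lies on the orbit of $h(e^Mz)\in K'$. The inequality follows from invariance of domain.
\end{proof}

\begin{proposition}\label{p:dim}
We have $k=k'$, $\rank M=\rank M'$ and $n_\pm=n_\pm'$. For small $z$,
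\begin{equation}\label{ker}
h(z)=0\iff z=0,\qquad\qquad M'h(z)=0\iff Mz=0 .
\end{equation}
\end{proposition}

\begin{proof}
We apply Lemma \ref{l:tr} to $H$ and to $H^{-1}$. The zero subspaces give $k=k'$ and the first half of \eqref{ker}. If $Mz=0$, then $(0,z)$ is an equilibrium, hence so is $H(0,z)$, and $M'h(z)=0$. The kernels therefore give the equality of ranks and the second half of \eqref{ker}.

Let $z\in Z_-$ be small. The points $h(e^{tM}z)$, $t\ge0$, lie on the forward orbit of $h(z)$ and tend to $0$. A forward orbit with a nonzero component in $Z_+'$ or $Z_0'$ stays away from $0$. Hence $h(z)\in Z_-'$, and Lemma \ref{l:tr} gives $n_-=n_-'$. Reversing time gives $n_+=n_+'$.
\end{proof}

\begin{proposition}\label{p:ind}
The controllability indices satisfy $p=p'$.
\end{proposition}

\begin{proof}
By Proposition \ref{p:first}, $\dim V_1=\dim V_1'$, and $E_1=\R^n$ if and only if $E_1'=\R^n$. In that case all indices equal $1$ and we are done. Otherwise $S$ and $H^{-1}(S')$ are closed and nowhere dense in $U$. Near any point outside them, Lemma \ref{l:nf} and Proposition \ref{p:clock} apply. If $M\neq0$, then $M'\ne0$ too, and $p=p'$ follows.

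Let $M=M'=0$. By \eqref{dimW},
\begin{equation}\label{min}
\min(\dim V_i,k-1)=\min(\dim V_i',k-1)\qquad\text{for all }i.
\end{equation}
If $\dim V_i\le k-3$, the same two results show that $H$ respects $(V_i,V_i')$ outside $S\cup H^{-1}(S')$. By Lemma \ref{l:resp} it does so everywhere, and $H^{-1}$ respects $(V_i',V_i)$. By \eqref{E}, a small vector of $E_{i+1}$ is the sum of a small equilibrium and a small vector of $V_i$. Therefore
\begin{equation}\label{germ}
\dim V_i\le k-3\quad\Longrightarrow\quad H\text{ maps the germ of }E_{i+1}\text{ at }0\text{ onto that of }E_{i+1}'.
\end{equation}
Note also that $E_i$ has codimension $k-\dim V_i$.

Suppose that $p\ne p'$. By \eqref{min}, after exchanging the systems if necessary, there is $j$ with $\dim V_j=k-1$ and $\dim V_j'=k$. Then $j\ge2$ and $\dim V_{j-1}=\dim V_{j-1}'\le k-2$.

\medskip
\emph{Case 1: $\dim V_{j-1}\le k-3$.} By \eqref{germ}, the germ of the hyperplane $E_j$ is mapped onto the germ of $E_j'=\R^n$. This is impossible.

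\medskip
\emph{Case 2: $\dim V_{j-1}=k-2$.} The first system has exactly one chain of length at least $j$, and its length is $j+1\geq3$. The second has exactly two, both of length $j$. Thus
\[
E_{j-1}=\{\xi_{1,1}=\xi_{1,2}=0\},\qquad E_{j-1}'=\{\xi_{1,1}'=\xi_{2,1}'=0\}.
\]
Since $\dim V_{j-2}\le k-3$, the germs of these two spaces correspond by \eqref{germ}.

Consider a closed trajectory of the first system that has positive duration and avoids $E_{j-1}$. The function $\xi_{1,1}=\dot\xi_{1,0}$ has a zero. Since $\dot\xi_{1,1}=\xi_{1,2}$, at each zero the plane curve $(\xi_{1,1},\xi_{1,2})$ crosses the vertical axis clockwise. Its winding number about the origin is therefore negative.

The second system has two closed trajectories $\gamma_\pm$ given by
\[
\xi_{1,0}'=\varepsilon\sin t,\qquad\xi_{2,0}'=\pm\varepsilon\cos t,\qquad 0\le t\le2\pi,
\]
with the other chains and $z'$ equal to zero. Fix a small ball $N'$ around $0$. For small $\varepsilon$ these loops lie in $N'\setminus E_{j-1}'$ and represent opposite elements of its first homology group $\mathbb Z$. So the loops $H^{-1}\circ\gamma_\pm$ avoid $E_{j-1}$ and have opposite winding numbers about it.

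Cut each of these two loops into short arcs, each contained in a ball disjoint from $E_{j-1}$. As $H^{-1}$ is monotone, each arc can be replaced by a trajectory in the same ball with the same end points. This yields closed trajectories of positive duration with the same winding numbers. Both numbers are thus negative, a contradiction.
\end{proof}

\begin{proposition}\label{p:cen}
There is $\alpha>0$ such that $M_0$ is similar to $\alpha M_0'$.
\end{proposition}

\begin{proof}
Write $M_0=\Lambda+J$, with $\Lambda$ semisimple, $J$ nilpotent and $\Lambda J=J\Lambda$. Choose a Euclidean norm for which the maps $e^{t\Lambda}$ are isometries of $Z_0$. Put
\[
K_d=\ker J\cap\im J^d\subset Z_0,\qquad 0\le d\le n .
\]
Then $K_0$ is the set of points of $Z$ with bounded orbit, and it contains $\ker M$. The multiplicity of $i\omega$ as an eigenvalue of $\Lambda|_{K_d}$ is the number of Jordan blocks of $M_0$ with eigenvalue $i\omega$ and size greater than $d$.

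\medskip
\emph{Step 1: time functions.} Along an orbit segment through $z$ in the domain of $h$ we have
\begin{equation}\label{theta}
h(e^{tM}z)=e^{\theta(t)M'}h(z),
\end{equation}
with $\theta$ continuous and nondecreasing and $\theta(0)=0$. Indeed, by monotonicity the image lies in one orbit. If this orbit is a fixed point, any $\theta$ will do. Otherwise, monotonicity in flow boxes gives $\theta$ locally. The local pieces fit together uniquely, because the periods of the orbit form a discrete group. The same holds for every monotone map between linear ODEs.

If $z$ is small and $Mz\ne0$, then $\theta(t)>0$ for $t>0$. To see this, note that $h(z)$ is not fixed, by \eqref{ker}. For small $t>0$, the distinct points $H(0,z)$ and $H(0,e^{tM}z)$ are joined by a trajectory lying over a flow box around $h(z)$. Its duration is positive and equals $\theta(t)$.

\medskip
\emph{Step 2: $h$ maps the small vectors of $K_d$ into $K_d'$.} Let first $d=0$. In view of \eqref{ker}, we may assume that $Mz\neq0$. There are $t_\nu\to\infty$ with $e^{t_\nu M}z\to z$. Then $e^{\theta(t_\nu)M'}h(z)\to h(z)$, and $\theta(t_\nu)\ge\theta(1)>0$. So $h(z)$ is periodic or recurrent, and for a linear flow this means that $h(z)\in K_0'$.

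Let $d\ge1$, and let $z=J^db\in K_d$ be small and nonzero. Let $c(s)=\prod_{l=1}^d(1-s/l)$, and for large $T$ put $z_T=\sum_{l=0}^dT^{-l}c^{(l)}(0)J^{d-l}b$. Since $J^{d+1}b=0$, differentiation in $s$ verifies that
\[
e^{sTM}z_T=e^{sT\Lambda}\sum_{l=0}^dT^{-l}c^{(l)}(s)J^{d-l}b=c(s)e^{sT\Lambda}z+O(1/T),\qquad0\le s\le d .
\]
By Step 1, $h$ maps this orbit segment onto a segment $e^{tM'}h(z_T)$, $0\le t\le\theta_T(dT)$. As $T\to\infty$, these image segments have the following properties.
\begin{itemize}
\item They are uniformly bounded, and their initial points tend to $h(z)\in K_0'$.
\item The points at the times $\theta_T(lT)$, $1\le l\le d$, tend to $0$.
\item The points at the times $\theta_T((l+\frac12)T)$, $1\le l<d$, stay away from $0$, by \eqref{ker}.
\end{itemize}
The $Z_-'$-component tends to $0$ at the initial time and the $Z_+'$-component does so at the final time. Hence both tend to $0$ uniformly along the segments.

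Let $b_T$ be the $Z_0'$-component of $h(z_T)$, and put $\Psi_T(s)=e^{s\theta_T(dT)J'}b_T$ for $0\le s\le1$. These are uniformly bounded polynomials of degree less than $n$, and $|\Psi_T(s)|$ is the norm of the $Z_0'$-component at time $s\theta_T(dT)$. A subsequence converges uniformly to a polynomial $\Psi$ with $\Psi(0)=h(z)$. By the last two properties, $\Psi$ has $d$ distinct zeros. Modulo $\im J'^{\,d}$, every $\Psi_T$ has degree less than $d$, and so does $\Psi$. Hence $\Psi\equiv0$ modulo $\im J'^{\,d}$, and $h(z)\in K_d'$.

\medskip
\emph{Step 3: the mean rate of the time change.} By Step 2 and Lemma \ref{l:tr}, $\dim K_0=\dim K_0'$. If $K_0=\ker M$, then also $K_0'=\ker M'$, and we set $\alpha=\alpha'=1$. Otherwise let $\Delta$ be a small ball of $K_0$ centred at $0$, with $\ker M$ removed. It is invariant under the flow. It is also connected, since $\ker M$ has even codimension in $K_0$. Let $\mathbb T$ be the closure of the group $\{e^{t\Lambda}|_{K_0}\}$; this is a torus.

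For $z\in\Delta$ we have $h(z)\in K_0'\setminus\ker M'$. So there is a linear map $\varphi:K_0'\to\mathbb C$ with $\varphi\circ M'=i\omega\varphi$, $\omega\ne0$ and $\varphi(h(z))\neq0$. By \eqref{theta}, the continuous function
\[
R\longmapsto\varphi(h(Rz))/\varphi(h(z)),\qquad R\in\mathbb T,
\]
takes the value $e^{i\omega\theta(t)}$ at $R=e^{t\Lambda}$. It therefore maps $\mathbb T$ to the unit circle. Such a map equals $\chi e^{i\psi}$, where $\psi$ is real and continuous and $\chi$ is the unique character in its homotopy class. If $\chi(e^{t\Lambda})=e^{i\kappa t}$, then
\begin{equation}\label{rate}
\theta(t)=\alpha t+O(1),\qquad\alpha=\kappa/\omega\ge0 .
\end{equation}
For nearby $z$ the same $\varphi$ can be used, and the homotopy class does not change. So $\alpha$ is locally constant, hence constant, on $\Delta$. In the same way $h'$ has a rate $\alpha'\geq0$.

We claim that $\alpha\alpha'=1$. For $0\le s\le1$ define
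\[
g_s(z)=\pi H^{-1}(s\xi',z'),\qquad\text{where }(\xi',z')=H(0,z).
\]
The map $(\xi',z')\mapsto(s\xi',z')$ sends trajectories to trajectories, so $g_s$ is monotone. Shrink $\Delta$ if necessary. By Lemma \ref{l:tr}, applied to $K_0'$ and $K_0$ and to the kernels, $g_s$ maps $\Delta$ into $K_0\setminus\ker M$. The preceding argument gives $g_s$ a rate, which is locally constant in $(s,z)$ jointly. Now $g_1$ is the identity and has rate $1$, while $g_0=h'\circ h$ has rate $\alpha\alpha'$. This proves the claim.

\medskip
\emph{Step 4: the spectra.} Let $z\in\Delta$ and $e^{TM}z=z$ with $T>0$. Uniqueness in Step 1 gives $\theta(t+T)=\theta(t)+\theta(T)$, and so $\theta(T)=\alpha T$ by \eqref{rate}. Together with Step 2 and \eqref{ker}, this shows that $h$ maps the small vectors of $K_d\cap\ker(e^{TM}-I)$ into $K_d'\cap\ker(e^{\alpha TM'}-I)$. Since $\alpha\alpha'=1$, the map $h'$ does the reverse. By Lemma \ref{l:tr}, the two spaces have the same dimension.

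In other words, for every $T>0$ the operators $\Lambda|_{K_d}$ and $\alpha\Lambda'|_{K_d'}$ have equally many eigenvalues in $(2\pi i/T)\mathbb Z$, counted with multiplicity. Small values of $T$ show that the multiplicities of $0$ agree. If $\omega>0$ were the largest number for which the multiplicities of $\pm i\omega$ differ, then $T=2\pi/\omega$ would give a contradiction. So the spectra agree for every $d$, and $M_0$ and $\alpha M_0'$ have the same Jordan blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Sufficiency of} iv). The canonical form of $(\alpha A',\alpha B')$ has indices $p'=p$ and ODE part $\alpha M'$. Hyperbolic linear flows with the same stable and unstable dimensions are conjugate by a time-preserving homeomorphism; this is classical, see \cite{BW}. Together with the similarity of the central blocks, this gives a homeomorphism $g:Z\to Z'$ with $g\circ e^{tM}=e^{t\alpha M'}\circ g$. In the canonical coordinates of $(A,B)$ and $(\alpha A',\alpha B')$, the map $(\xi,z,u)\mapsto(\xi,g(z),u)$ is a topological equivalence. So iii) holds.

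The processes of $(\alpha A',\alpha B')$ are those of $(A',B')$ run at $\alpha$ times the speed. Hence iii) implies ii) with $O=O'=\R^n\times\R^m$. Likewise, $(\xi,z)\mapsto(\xi,g(z))$ gives i) with $U=U'=\R^n$.

\emph{Necessity of} iv). Propositions \ref{p:dim}--\ref{p:cen} show that i) implies iv). Assume ii). The equilibria of the first system in \eqref{ext} are the pairs with $Ax+Bu=0$. By Proposition \ref{p:ext}, the extended systems satisfy i), hence iv). The flag of the first extended system is $\widehat V_{j+1}=V_j\times\R^m$, $j\geq0$, and its ODE part is $M$; similarly for the second. So iv) holds for the original systems.
\end{proof}

\begin{remark}
If the equivalence in ii) preserves time, then $\theta(t)=t$ in \eqref{theta}, and the proof gives $\alpha=1$. Thus \cite[Theorem 5.1]{Li} is recovered. For controllable systems, i)--iv) all amount to linear feedback equivalence.
\end{remark}

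The following examples show that the factor $\alpha$ and the equilibrium are needed in Theorem \ref{t:main}, and that a local equivalence need not preserve the flag.

\begin{example}
The systems $\dot\xi=u$, $\dot z_1=-\omega z_2$, $\dot z_2=\omega z_1$ with $\omega>0$ are all orbitally equivalent. By \cite[Theorem 5.1]{Li}, no two of them are topologically equivalent.
\end{example}

\begin{example}
The controllable systems on $\R^4$ with indices $(3,1)$ and $(2,2)$ both have $q=(2,1)$. By Theorem \ref{t:reg}, they are smoothly reachability equivalent near regular points. By Theorem \ref{t:main}, no reachability equivalence between them has an equilibrium in its domain.
\end{example}

\begin{example}\label{e:mix}
For the system $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, the map
\[
(x_1,x_2,x_3)\longmapsto\Big(x_1+\frac{x_2^2}{2},\ x_2,\ \frac{x_3}{1+x_3}\Big),\qquad ds=(1+x_3)\,dt,
\]
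matches the trajectories near $0$ with trajectories in the new time $s$. It is a reachability equivalence that does not respect $(V_2,V_2)$. For $\dot x_1=x_2$, $\dot x_2=u$, $\dot z=z$, the map
\[
(x_1,x_2,z)\longmapsto\Big(x_1,\ \frac{x_2}{1+x_2},\ ze^{x_1}\Big),\qquad ds=(1+x_2)\,dt,
\]
is likewise a reachability equivalence near $0$. Its uncontrollable component depends on $x_1$, in contrast with \cite[Proposition 5.2]{Li}.
\end{example}

\begin{remark}
Germs at points that are neither regular nor equilibria are not classified here.
\end{remark}

\section{Proof of Proposition \ref{p:clock}}\label{sec:clock}

This section uses only Section \ref{sec:pre} and Proposition \ref{p:first}. For a clock system, let $L$ be the subspace $\{\eta=0\}$, which has dimension $1+|q|$. We first record that end points can be varied freely along $L$.

\begin{lemma}\label{l:open}
Let $\gamma$ be a trajectory on $[0,T]$, $T>0$, of a clock system or of its time reversal. Suppose that its control is continuous, and prolong it as a constant beyond $T$. Given $\delta>0$, every point of $\gamma(T)+L$ sufficiently near $\gamma(T)$ can be reached from $\gamma(0)$ with a step control, in such a way that the duration, the control and the path differ from those of $\gamma$ by less than $\delta$, uniformly in time.
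\end{lemma}

\begin{proof}
The $\tau$-coordinate of the target fixes a duration $T_1$ near $T$. A uniform approximation of the control by a step function leaves at time $T_1$ a small error, which lies in $W_\infty$. The linear evolution from time $T/2$ to time $T_1$ acts on $W_\infty$ with a uniformly bounded inverse. So a small correction on $[0,T/2]$, given by Lemma \ref{l:steer}, removes the error.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:clock}]
Let $H:U\to U'$ be the equivalence. We use induction on $|q|$.

\medskip
\emph{Step 1: $|q|=|q'|$.} Let $N\subset U$ be a ball. Every point of $N$ is the end point of a short trajectory in $N$ with zero control. By Lemma \ref{l:open}, the classes of the equivalence relation generated by $\to_N$ are open in the slices $N\cap(x+L)$. The slices are connected, so they are the classes. Since $\eta'\circ H$ is constant on each class, $H$ respects $(L,L')$. By symmetry and Lemma \ref{l:resp}, $|q|=|q'|$. This settles the case $|q|=0$, and we assume from now on that $|q|>0$.

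\medskip
\emph{Step 2: the reduced systems.} By Proposition \ref{p:first}, $\dim W_1=\dim W_1'$, and $H$ and $H^{-1}$ respect these spaces. Order the chains by decreasing length. Let $r=\dim W_2-\dim W_1$ be the number of chains of length at least $2$. Write $x=(\bar x,w)$, where $w\in W_1$ collects the last coordinates of all chains. Then $\bar x$ is the state of the \emph{reduced} clock system of type $\bar q=(q_1-1,\dots,q_r-1)$, whose controls are $w_1,\dots,w_r$.

Let $Y_0$ be the drift of the reduced system and $Y_1,\dots,Y_r$ its constant control fields. Put
\[
Y_a=\sum_{i=0}^ra_iY_i\quad(a\in\R^{1+r}),\qquad a(w)=(1,w_1,\dots,w_r).
\]
The fields $Y_0,\dots,Y_r$ are linearly independent at every point.

Fix $x_*=(\bar x_*,w_*)\in U$. Choose a product $\Omega\times Q$ of open balls centred at $x_*$ which $H$ maps into a convex subset of $U'$. On this product,
\[
H(\bar x,w)=(\bar H(\bar x),G(\bar x,w)).
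\]
The map $\bar H$ is injective because $H^{-1}$ respects $(W_1',W_1)$. Each map $G(\bar x,\cdot)$ is injective as well. By invariance of domain, all these maps are open.

\medskip
\emph{Step 3: $\bar H$ acts linearly on directions.} For $w\in Q$ put
\[
f_w(\bar x)=Y'_{a'(G(\bar x,w))}(\bar H(\bar x)).
\]
This is the velocity of $\bar y$ at the state $y=H(\bar x,w)$, whatever the control. If $\lambda$ is a linear form with $\lambda(f_w(\bar x))>0$, then $\lambda(\bar y)$ increases along all trajectories near $H(\bar x,w)$. On the other hand, if $\gamma$ is an integral curve of $Y_{a(w)}$, then $(\gamma,w)$ is a trajectory of the first system. As $H$ is monotone, $\lambda\circ\bar H\circ\gamma$ is nondecreasing near any time at which $\gamma=\bar x$. Lemma \ref{l:meas} gives
\begin{equation}\label{muw}
Y_{a(w)}\bar H=f_w\,\mu_w ,
\end{equation}
with a measure $\mu_w\ge0$ of full support in $\Omega$.

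The $\tau'$-component of $f_w$ is $1$, so $\mu_w=Y_{a(w)}(\tau'\circ\bar H)$ is affine in $w$. Put $\mu=\mu_{w_*}$. From $\mu_w+\mu_{2w_*-w}=2\mu$ we get $0\le\mu_w\le2\mu$. Choose $w^0,\dots,w^r\in Q$ such that the vectors $a(w^i)$ form a basis. Define a measurable $(1+r')\times(1+r)$ matrix $P(\bar x)$ by
\[
P(\bar x)\,a(w^i)=\frac{d\mu_{w^i}}{d\mu}(\bar x)\;a'(G(\bar x,w^i)).
\]
By linearity,
\begin{equation}\label{DH}
Y_a\bar H=Y'_{Pa}(\bar H)\,\mu\qquad\text{for all }a\in\R^{1+r}.
\end{equation}
Compare \eqref{muw} with \eqref{DH} for $w_*$ and for a countable dense set of $w$, and then use continuity in $w$. For $\mu$-almost every $\bar x$, the matrix $P=P(\bar x)$ satisfies
\begin{equation}\label{P}
Pa(w)\in[0,2]\cdot a'(G(\bar x,w))\quad\text{for all }w\in Q,\qquad Pa(w_*)=a'(G(\bar x,w_*)).
\end{equation}

Let $P$ be any solution of \eqref{P} at any point $\bar x$. The scalar factor in \eqref{P} is $(Pa(w))_0$. It is affine and nonnegative on the open ball $Q$ and equals $1$ at the centre, so it is positive. Since $G(\bar x,Q)$ is open, $P$ is surjective. Thus $r\ge r'$, and by symmetry $r=r'$. In particular $P$ is invertible and
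\begin{equation}\label{W2}
\dim W_2=\dim W_2'.
\end{equation}
If $\tilde P$ is another solution at $\bar x$, then $\tilde P^{-1}P$ has an open cone of eigenvectors. It is therefore a scalar, and the normalization at $w_*$ gives $\tilde P=P$.

Solutions of \eqref{P} exist on a dense set, because $\mu$ has full support. They are locally bounded in $\bar x$, and \eqref{P} is a closed condition on $(\bar x,P)$. Hence there is a unique solution $P(\bar x)$ at every point of $\Omega$, and it is continuous. We use this version of $P$ in \eqref{DH}.

Now apply Lemma \ref{l:meas} to \eqref{DH}, first from b) to a) on $\Omega$ and then from a) to b) on a time interval. We obtain the following.
\begin{itemize}
\item[$(*)$] If $a\ne0$ and $\gamma$ is an integral curve of $Y_a$ in $\Omega$, then an increasing change of parameter makes $\bar H\circ\gamma$ a $C^1$ curve with velocity $Y'_{P(\gamma)a}$.
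\end{itemize}
This includes the directions with $a_0\le0$, in which no trajectory moves.

The same construction for $H^{-1}$ at $H(x_*)$ gives a matrix $P'$. By \eqref{P}, for $(\bar x,w)$ near $x_*$ the vector $P'(\bar H(\bar x))P(\bar x)a(w)$ is a positive multiple of $a(w)$. So $P'(\bar H(\bar x))$ is a positive multiple of $P(\bar x)^{-1}$. We shrink $\Omega$ so that this holds on $\Omega$ and $(*)$ holds for $\bar H^{-1}$ on $\bar H(\Omega)$.

\medskip
\emph{Step 4: the directions with $a_0=0$.} If $\dim W_2\ge|q|-1$, then $W_3=W_\infty$ and $W_3'=W_\infty'$, and the proposition follows from Steps 1 and 2 and \eqref{W2}. Assume therefore that $\dim W_2\le|q|-2$. Then
\[
\sum_i(\bar q_i'-1)=|q'|-\dim W_2'\ge2 .
\]
So the second reduced system has two chains of length at least $2$, or one chain of length at least $3$. Let $\Pi=\{a\in\R^{1+r}:a_0=0\}$ and fix $\bar x\in\Omega$. We show in both cases that
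\begin{equation}\label{Pi}
P(\bar x)\Pi=\Pi .
\end{equation}
For a given chain of the second reduced system, denote its coordinates, starting from the last, by $\beta_0,\beta_1,\dots$. Along any curve whose velocities have the form $Y_b'$,
\begin{equation}\label{contact}
d\beta_{l+1}=\beta_l\,d\tau'.
\end{equation}

\emph{Case 1: $\bar q_1'\ge2$ and $\bar q_2'\ge2$.} Take the $i$-th chain, with $i\in\{1,2\}$. Suppose that $b,c\in P(\bar x)\Pi$ and $b_0c_i-b_ic_0\ne0$. Put $b^1=b$, $b^2=c$, $b^3=-b-c$ and $a^l=P(\bar x)^{-1}b^l\in\Pi$. The three fields $Y_{a^l}$ are constant and have sum zero. Following each of them for a time $\varepsilon$, starting at $\bar x$, we trace a triangle.

By $(*)$, its image is a closed curve made of three $C^1$ arcs, with parameter lengths $t_1,t_2,t_3>0$. On the $l$-th arc, the projection to the $(\tau',\beta_0)$-plane has velocity $(b_0^l,b_i^l)+o(1)$, uniformly as $\varepsilon\to0$. Put $t=t_1+t_2+t_3$. As the curve is closed, $\sum_lt_l(b^l_0,b^l_i)=o(t)$, and hence $t_l/t\to1/3$. After a translation and a rescaling by $1/t$, the projected curve converges uniformly to a nondegenerate triangle, and its velocity converges in $L^1$. Consequently
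\[
t^{-2}\Big|\oint\beta_0\,d\tau'\Big|\longrightarrow\frac{|b_0c_i-b_ic_0|}{18}\neq0 .
\]
But \eqref{contact} gives $\oint\beta_0\,d\tau'=\oint d\beta_1=0$.

It follows that $b_0c_i=b_ic_0$ for $i=1,2$ and all $b,c\in P(\bar x)\Pi$. If some $b\in P(\bar x)\Pi$ had $b_0\ne0$, these would be two independent linear equations for $c$ holding on a hyperplane. This is impossible, so \eqref{Pi} holds.

\medskip
\emph{Case 2: $\bar q_1'\ge3$.} Take the first chain. With $\bar y=\bar H(\bar x)$ and $\sigma=\tau'-\tau'(\bar y)$, put
\[
\Phi=\beta_2-\beta_2(\bar y)-\beta_1\sigma+\tfrac12\beta_0\sigma^2 .
\]
Then $\Phi(\bar y)=0$, and along curves satisfying \eqref{contact} we have
\begin{equation}\label{Phi}
d\Phi=\tfrac12\sigma^2\,d\beta_0 .
\end{equation}

Let $b\in\Pi$ with $b_1>0$, and suppose that $P(\bar x)^{-1}b\notin\Pi$. Let $\gamma$ be the preimage under $\bar H$ of the segment from $\bar y$ to $\bar y_\varepsilon=\bar y+\varepsilon Y_b'$. By $(*)$ for $\bar H^{-1}$, we can parametrize $\gamma$ as a $C^1$ curve with velocity $Y_{c(t)}$, where $P(\gamma(t))c(t)$ is a positive multiple of $b$. For small $\varepsilon$, the component $c_0(t)$ does not vanish, so we can arrange that $c_0\equiv1$ or $c_0\equiv-1$. Then $\gamma$ is a trajectory, with continuous control, of the reduced system or of its time reversal.

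Let $\bar L=L/W_1$. By Lemma \ref{l:open} and the continuity of $P$, every point of $\bar x+\bar L$ near the end of $\gamma$ is reached from $\bar x$ by finitely many arcs in $\Omega$, each an integral curve of a field $Y_a$ along which $(Pa)_1>0$. By $(*)$, the coordinate $\beta_0$ increases along the image of such a path. By \eqref{Phi}, $\Phi\ge0$ at the end of the image.

By Step 1, $\bar H$ respects $(\bar L,\bar L')$, and these spaces have the same dimension. By invariance of domain, $\Phi\ge0$ on a whole neighbourhood of $\bar y_\varepsilon$ in $\bar y+\bar L'$. This is impossible, since $\Phi(\bar y_\varepsilon)=0$ and $\partial\Phi/\partial\beta_2=1$. So $P(\bar x)^{-1}b\in\Pi$. The vectors $b$ considered span $\Pi$, and \eqref{Pi} follows.

\medskip
\emph{Step 5: the induction.} By \eqref{Pi} and the normalization in \eqref{P}, each $P(\bar x)$ maps the half-space $\{a_0>0\}$ onto itself. By $(*)$, the maps $\bar H$ and $\bar H^{-1}$ send trajectories of the reduced systems with step controls to trajectories, up to increasing changes of time. By Lemma \ref{l:steer}, 2), $\bar H$ is a reachability equivalence between the reduced systems.

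The reduced flag is $\bar W_j=W_{j+1}/W_1$, and $|\bar q|=|q|-\dim W_1<|q|$. The induction hypothesis gives $\dim W_j=\dim W_j'$ for all $j$. It also shows that $H$ respects $(W_j,W_j')$ near $x_*$ whenever $\dim W_j\le|q|-2$. Since $x_*\in U$ was arbitrary, the proposition is proved.
\end{proof}

\section{Appendix A: Proof of Proposition \ref{p:ext}}

Every trajectory of an extended system is a process of the original system. It is therefore enough to show that the end points of a process $(x,u):[0,T]\to N$, with $N$ open and $T>0$, are related by $\to_N$ for the extended system. The relation $\to_N$ then says exactly that two points are joined by a process in $N$, and an orbital equivalence and its inverse preserve this.

Choose smooth controls $u_\nu$ with $u_\nu(0)=u(0)$ that converge uniformly to $u$. Let $x_\nu$ be the corresponding solutions with $x_\nu(0)=x(0)$. The pairs $(x_\nu,u_\nu)$ are trajectories of the extended system and converge uniformly to $(x,u)$. Their terminal errors tend to $0$ and lie in $V_\infty\times\R^m$, which is the controllable subspace of the extended system. By Lemma \ref{l:steer}, 1), these errors can be removed by corrections that tend to $0$ uniformly. For large $\nu$, the corrected trajectory lies in $N$ and has the required end points. \qed

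\end{document}
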